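# The Price of Gradient-Dependent Delays: Optimal Rates for Asynchronous SGD and Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of smooth stochastic optimization when the delay of a gradient may depend on its value, as happens when hard samples take longer to process. For quasi-convex and non-convex functions we prove upper bounds, and lower bounds against all randomized algorithms. They match up to logarithmic factors, and in several cases up to constants.

If delays are independent of the noise, an average delay as large as the critical batch size $b$ is known to be free. Without independence, the threshold is $\sqrt b$ for bounded noise. With only two moments, it is the smaller of $b$ and the effective rank of the noise. Under the usual variance assumption alone, parallelism therefore gives no worst-case speedup.

One algorithm, which needs no knowledge of the delays, attains these rates. It also has near-optimal wall-clock time for every distribution of running times with finite mean. Finally, we find the optimal rate of the error-feedback framework itself. On quasi-convex functions a bounded error buffer costs $T^{-4/5}$, whereas the standard analysis gives $T^{-2/3}$.

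## 1 Introduction

Let $f\colon\mathbb R^d\to\mathbb R$ be smooth. We want to approximate

$$f^\star:=\inf_{x\in\mathbb R^d}f(x),$$

or to find a stationary point, from stochastic gradients $g=\nabla f(x)+\xi$ that reach the optimizer late.

Without delays, the optimal number of gradients has the form $S+N$. Here $S$ is a statistical term proportional to the noise variance, and $N$ is the number of steps needed with exact gradients. Their ratio $b=S/N$ is the *critical batch size*.

Stich and Karimireddy (2020) showed that a delay leaves the statistical term of SGD untouched. Their error-feedback framework treats all gradients that have been computed but not yet applied as one error buffer. Later work replaced the maximal delay $\tau_{\max}$ by the average delay $\tau$, and reached the complexity $S+N\tau$ for convex and non-convex functions (Section 1.2). Thus about $b$ asynchronous workers can be used for free, however irregular their timing.

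These results treat the delays as independent of the gradient noise. This fails whenever the work depends on the sample, for instance with sequences, simulations or rollouts of variable length. The gradients that arrive first are then a biased sample. Discarding stragglers, as the optimal methods do, keeps that bias, and waiting for them brings back $\tau_{\max}$.

We show that the optimal complexity without independence is

$$\tilde\Theta\bigl(S+N\tau_{\rm eff}\bigr),\qquad \tau_{\rm eff}=\min\Bigl\{\tau_{\max},\ \tau\bigl(1+\sqrt{b/r}\bigr)^{p/(p-1)}\Bigr\}.$$

Here the noise has $p\ge2$ moments in every direction, and $r\ge1$ is its effective rank.

### 1.1 Main Contributions and Structure

- In Section 4 we prove this formula for strongly quasi-convex, general quasi-convex and non-convex functions. Under the standard variance assumption it becomes a dichotomy: an algorithm pays for the maximal delay or loses the entire parallel speedup. As a special case we obtain the accelerated quasi-convex rate that Stich and Karimireddy asked for, together with its optimality.
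- In Section 5 we treat the error-feedback framework as an oracle model, in which only a bound on the buffer is known. The usual $\epsilon^{-3/2}$ complexity term is optimal for non-convex functions. For quasi-convex functions the optimal term is $\epsilon^{-5/4}$.
- In Section 6 we remove the adversary. Running times follow a fixed distribution and are merely correlated with the noise. We express the optimal wall-clock time through the quantiles of this distribution. The slowdown of Section 4 persists even if jobs can be cancelled.

Section 2 fixes the assumptions, and Section 3 collects the lemmas shared by the three results.

### 1.2 Related Work

**Delays independent of the noise.** Agarwal and Duchi (2011), Arjevani et al. (2020) and Stich and Karimireddy (2020) give rates in terms of the maximal delay. Cohen et al. (2021), Koloskova et al. (2022) and Mishchenko et al. (2022) obtain rates in terms of the average delay or the number of workers. Tyurin and Richtárik (2023) and Attia et al. (2025) obtain optimal and accelerated rates by discarding stale gradients. Random running times are studied by Maranjyan et al. (2025) and Begunov and Tyurin (2026).

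**Delays that depend on the samples.** The resulting bias is classical in parallel simulation (Glynn and Heidelberger, 1991). Leblond et al. (2018) discuss it for asynchronous optimization. Alistarh et al. (2018) analyze lock-free SGD against an adaptive scheduler, Cheung et al. (2021) treat coordinate descent, and Dahan et al. (2026) use momentum to handle data-dependent delays. These works concern particular algorithms. We are not aware of an earlier lower bound for all algorithms that separates dependent from independent delays.

**Error feedback.** Bounded buffers arise from hard-threshold and other absolute compressors. Sahu et al. (2021) and Danilova and Gorbunov (2022) prove rates with a $T^{-2/3}$ term for them. For contractive compressors, accelerated methods are due to Qian et al. (2021), He et al. (2023) and Gao et al. (2025). The last of these also controls an accelerated method through its accumulated error, as our Lemma 1 does. Berg Thomsen et al. (2026) give tight analyses of the classical error-feedback algorithms.

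**Proof techniques.** We combine several known tools.

- Lemma 1 joins the virtual iterates of the error-feedback framework with continuized acceleration (Even et al., 2021; Wang and Wibisono, 2023).
- Lemma 3 is a resilience estimate in the sense of Steinhardt et al. (2018).
- Lemma 4 uses randomized multilevel debiasing (Rhee and Glynn, 2015). Asi et al. (2021), Dorfman and Levy (2022) and Sidford and Zhang (2023) apply it to other oracles.
- The hard functions adapt those of Nemirovski (1994), Woodworth et al. (2018) and Carmon et al. (2020). We use a Bernoulli oracle like that of Arjevani et al. (2023), and make its informative samples the slow ones.

## 2 Formal Setting

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

**Assumption 1 ($L$-smoothness).** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2 ($\mu$-quasi-convexity).** For a minimizer $x^\star$, some $\mu\ge0$ and all $x$,

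$$f(x)-f^\star+\tfrac\mu2\|x-x^\star\|^2\le\langle\nabla f(x),x-x^\star\rangle .$$

This is the notion used by Stich and Karimireddy. It includes differentiable convex and star-convex functions. It also implies

$$f(x)-f^\star\ge\tfrac\mu2\|x-x^\star\|^2. \tag{1}$$

Indeed, $t\mapsto\bigl(f(x^\star+t(x-x^\star))-f^\star\bigr)/t$ is non-negative on $(0,1]$ and has derivative at least $\frac\mu2\|x-x^\star\|^2$.

**Assumption 3 ($(\sigma,\nu,p)$-bounded noise).** A query at $x$ produces $g=\nabla f(x)+\xi$, where $\xi$ is drawn afresh from a law that depends only on $x$. For some $p\in[2,\infty]$ and $0<\nu\le\sigma$,

$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le\sigma^2,\qquad \|\langle u,\xi\rangle\|_{L^p}\le\nu\quad\text{for all unit vectors }u .$$

We write $q=p/(p-1)\in[1,2]$ and $r=\sigma^2/\nu^2$.

Assumptions 1 and 3 are always in force. We consider the three classes below. In the first two, Assumption 2 holds and $\|x_0-x^\star\|\le D$. In the third, $f(x_0)-f^\star\le\Delta$.

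| Class | $\epsilon$-solution | $N$ | $G^2$ | $S=N\sigma^2/G^2$ |
|---|---|---|---|---|
| strongly quasi-convex ($\mu>0$) | $f(x)-f^\star\le\epsilon$ | $\sqrt{L/\mu}$ | $N\mu\epsilon$ | $\sigma^2/(\mu\epsilon)$ |
| general quasi-convex ($\mu=0$) | $f(x)-f^\star\le\epsilon$ | $\sqrt{LD^2/\epsilon}$ | $N\epsilon^2/D^2$ | $\sigma^2D^2/\epsilon^2$ |
| non-convex | $\lVert\nabla f(x)\rVert^2\le\epsilon$ | $L\Delta/\epsilon$ | $\epsilon$ | $L\Delta\sigma^2/\epsilon^2$ |

The number $G$ is the amount of unbiased noise that an optimal method tolerates in each of its $N$ steps. Note that $b=\sigma^2/G^2$ and $\nu/G=\sqrt{b/r}$. To exclude trivial cases, we assume that $N$ exceeds a large universal constant, and that $\epsilon\le\mu D^2/2$ in the first class.

Each later section specifies a cost. The *complexity* $T^\star$ is the least $T$ such that some randomized algorithm, on every instance in every dimension, returns an $\epsilon$-solution within cost $T$ with probability at least $2/3$. The notations $\tilde O$ and $\tilde\Theta$ hide a factor $\log^2N$, and in the first class a further factor $\log(\mu D^2/\epsilon)$. Our lower bounds hide no logarithms.

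For upper bounds it suffices to bound the expected cost of reaching expected error $O(\epsilon)$. One then replaces $\epsilon$ by $c\epsilon$, which changes $N$ and $G$ by constant factors, and applies Markov's inequality twice.

### 2.1 Key Settings Covered by the Noise Assumption

**Bounded variance.** The standard assumption is the case $p=2$, $\nu=\sigma$.

**Bounded covariance.** For $p=2$, the numbers $\sigma^2$ and $\nu^2$ bound the trace and the largest eigenvalue of the covariance. This is why we call $r$ the effective rank.

**Bounded noise.** For $p=\infty$ we have $\|\xi\|\le\nu$ almost surely. In this case we always take $\sigma=\nu$.

## 3 Acceleration, Debiasing and Hard Instances

### 3.1 An Accelerated Lemma with an Error Buffer

Let $z_0=x_0$ and $A_0=1$. In step $k=1,\dots,n$, draw a fresh exponential variable $\theta_k$ with mean one and set

$$a_k=\tfrac12\sqrt{A_{k-1}},\qquad A_k=A_{k-1}+a_k\theta_k,\qquad y_k=z_{k-1}+\tfrac{A_{k-1}}{A_k}(x_{k-1}-z_{k-1}).$$

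Then obtain an estimate $u_k$ of $\nabla f(y_k)$ and update

$$x_k=y_k-\gamma u_k,\qquad z_k=z_{k-1}-\gamma a_ku_k. \tag{2}$$

The output $x^{\rm out}$ is $x_n$ if $A_n\ge n^2/100$, and $x_0$ otherwise.

The next lemma shows that an adversarial buffer is no more harmful than unbiased noise of the same size. It requires a bias to be smaller by a factor $\sqrt n$. We write $\mathbb E_k$ for expectation given everything up to the choice of $y_k$, including quantities that the algorithm has not observed.

**Lemma 1.** *Let Assumption 2 hold, and let $\mathbb E\|x_0-x^\star\|^2\le D^2$. Suppose that*

$$u_k=\nabla f(y_k)+\zeta_k+e_{k-1}-e_k,$$

*where $\|e_k\|\le\omega$ for all $k\ge0$, $\mathbb E_k\|\zeta_k\|^2\le\omega^2$ and $\|\mathbb E_k\zeta_k\|\le\omega/\sqrt n$. Then for $\gamma=\min\{1/L,\ D/(\omega n^{3/2})\}$,*

$$\mathbb Ef(x^{\rm out})-f^\star=O\Bigl(\frac{LD^2}{n^2}+\frac{\omega D}{\sqrt n}\Bigr).$$

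*Proof.* Write $\nabla_k=\nabla f(y_k)$. Define virtual iterates by $\tilde z_0=x_0$ and $\tilde z_k=\tilde z_{k-1}-\gamma a_k(\nabla_k+\zeta_k)$. The $a_k$ are non-decreasing, so summation by parts gives

$$\|z_k-\tilde z_k\|=\gamma\Bigl\|a_1e_0+\sum_{j=1}^{k-1}(a_{j+1}-a_j)e_j-a_ke_k\Bigr\|\le2\gamma a_k\omega. \tag{3}$$

Let $\mathcal F_{k-1}$ be the history before $\theta_k$ is drawn. For $A\ge A_{k-1}$ put $y(A)=z_{k-1}+\frac{A_{k-1}}A(x_{k-1}-z_{k-1})$ and $\phi(A)=A\bigl(f(y(A))-f^\star\bigr)$. By Assumption 2, with $y=y(A)$,

$$\phi'(A)=f(y)-f^\star+\langle\nabla f(y),z_{k-1}-y\rangle\le\langle\nabla f(y),z_{k-1}-x^\star\rangle .$$

An exponential variable satisfies $\mathbb E\phi(A+a\theta)-\phi(A)=a\,\mathbb E\phi'(A+a\theta)$. Hence

$$\mathbb E\bigl[A_k(f(y_k)-f^\star)\mid\mathcal F_{k-1}\bigr]\le A_{k-1}(f(x_{k-1})-f^\star)+a_k\mathbb E\bigl[\langle\nabla_k,z_{k-1}-x^\star\rangle\mid\mathcal F_{k-1}\bigr]. \tag{4}$$

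Smoothness and $\gamma\le1/L$ give

$$f(x_k)\le f(y_k)-\tfrac\gamma2\|\nabla_k\|^2+\tfrac\gamma2\|u_k-\nabla_k\|^2. \tag{5}$$

Since $a_k^2\le A_k/4$, we also have

$$\frac{\|\tilde z_k-x^\star\|^2-\|\tilde z_{k-1}-x^\star\|^2}{2\gamma}\le-a_k\langle\nabla_k+\zeta_k,\tilde z_{k-1}-x^\star\rangle+\frac{\gamma A_k}4\bigl(\|\nabla_k\|^2+\|\zeta_k\|^2\bigr). \tag{6}$$

Let $\Phi_k=A_k(f(x_k)-f^\star)+\frac1{2\gamma}\|\tilde z_k-x^\star\|^2$. Add (4), $A_k$ times (5), and (6). By (3), the gradient terms contribute

$$a_k\langle\nabla_k,z_{k-1}-\tilde z_{k-1}\rangle-\frac{\gamma A_k}4\|\nabla_k\|^2\le\frac{\gamma A_k}4\bigl(2\omega\|\nabla_k\|-\|\nabla_k\|^2\bigr)\le\frac{\gamma A_k\omega^2}4 .$$

Together with $\mathbb E_k\|u_k-\nabla_k\|^2\le10\omega^2$, this yields

$$\mathbb E[\Phi_k\mid\mathcal F_{k-1}]\le\Phi_{k-1}+6\gamma\omega^2\,\mathbb E[A_k\mid\mathcal F_{k-1}]+\frac{a_k\omega}{\sqrt n}\sqrt{2\gamma\Phi_{k-1}} .$$

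Using $A_{k-1}\ge1$, one checks by squaring that

$$\tfrac15\min\{\theta_k,1\}\le\sqrt{A_k}-\sqrt{A_{k-1}}\le\tfrac14\theta_k. \tag{7}$$

Thus $\mathbb EA_k\le4n^2$ and $\mathbb Ea_k^2\le n^2$. Also $\mathbb E\Phi_0\le D^2/\gamma$, and $\Phi:=\max_{k\le n}\mathbb E\Phi_k$ is finite by induction. Summing over the steps and applying Cauchy–Schwarz gives

$$\Phi\le D^2/\gamma+24\gamma\omega^2n^3+\omega n^{3/2}\sqrt{2\gamma\Phi}.$$

The last term is at most $\Phi/2+\gamma\omega^2n^3$. Therefore $\Phi\le2LD^2+52\,\omega Dn^{3/2}$.

By (7) and Hoeffding's inequality, $\Pr[A_n<n^2/100]\le e^{-n/30}$. This event is independent of $x_0$. The expected error is thus at most $100\Phi/n^2+\frac12LD^2e^{-n/30}$. ∎

**Corollary 2.** *There is a universal constant $C_0\ge1$ such that the following hold.*

1. *Let the estimates satisfy the conditions of Lemma 1 with $n\ge C_0N$ and $\omega=O(G\sqrt{n/N})$. Then one run of (2) has expected error $O(\epsilon)$ in the general quasi-convex class. In the strongly quasi-convex class, $O(\log(\mu D^2/\epsilon))$ consecutive runs suffice.*
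2. *In the non-convex class, let $\mathbb E\|u_k-\nabla f(x_k)\|^2=O(G^2)$ and take $\lceil N\rceil$ steps $x_{k+1}=x_k-u_k/L$. A uniformly chosen query point has expected error $O(\epsilon)$.*

*Proof.* For $\mu=0$, substitute into Lemma 1. For $\mu>0$ and $C_0$ large, a run with initial bound $D_j^2$ ends with expected error at most

$$\tfrac\mu8D_j^2+O\bigl(\sqrt{\mu\epsilon}\,D_j\bigr)\le\tfrac\mu4D_j^2+O(\epsilon).$$

By (1), the next run may use $D_{j+1}^2=D_j^2/2+O(\epsilon/\mu)$. For the second claim, sum the descent inequality (5) with $\gamma=1/L$. ∎

### 3.2 Estimating a Gradient from Censored Samples

We call a query whose answer may be delayed a *job*. The following procedure stops once the fraction of missing answers is small.

**Procedure $\mathrm{Est}(x,\eta)$.**

1. Put $m_0=\lceil\sigma^2/\eta^2\rceil$ and $\rho=\min\{\frac12,(\eta/\nu)^q\}$.
2. Ignore all earlier jobs. Issue every new job at $x$, and number the new jobs $1,2,\dots$ in order of issue.
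3. Stop as soon as, for some $m\in\{m_0,2m_0,4m_0,\dots\}$, at least $(1-\rho)m$ of the jobs $1,\dots,m$ have been delivered.
4. Return the mean of the delivered gradients among these $m$ jobs.

**Lemma 3.** *For every delivery rule, the output satisfies $\mathbb E\|\hat g-\nabla f(x)\|^2\le(20\eta)^2$, conditionally on the history before the call.*

*Proof.* The noise vectors $\xi_1,\xi_2,\dots$ of the new jobs are i.i.d., and we may regard all of them as drawn in advance. Let $a=\nu\rho^{-1/p}$ and $\psi(t)=\max\{t-a,0\}$. Then $\rho a=\nu\rho^{1/q}\le\eta$. For a unit vector $u$ and finite $p$,

$$\mathbb E\psi(\langle u,\xi\rangle)\le\nu^p/a^{p-1}=\nu\rho^{1/q}\le\eta .$$

For $p=\infty$ this expectation is zero. Define

$$Y_m=\sup_{\|u\|=1}\Bigl|\sum_{i\le m}\bigl(\psi(\langle u,\xi_i\rangle)-\mathbb E\psi(\langle u,\xi_i\rangle)\bigr)\Bigr|.$$

Since $t\le a+\psi(t)$ and $\psi\ge0$, every set $I\subseteq\{1,\dots,m\}$ with $|I|\le\rho m$ satisfies $\|\sum_{i\in I}\xi_i\|\le2m\eta+Y_m$. Apply this to the set of missing jobs. At least $m/2$ jobs are averaged, so

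$$\|\hat g-\nabla f(x)\|\le4\eta+\sup_mR_m,\qquad R_m=\frac2m\Bigl(\Bigl\|\sum_{i\le m}\xi_i\Bigr\|+Y_m\Bigr).$$

The function $\psi$ is 1-Lipschitz and $\psi(0)=0$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor 2 in $L^2$. With independent random signs $\varepsilon_i$, they give

$$\mathbb EY_m^2\le16\,\mathbb E\Bigl\|\sum_{i\le m}\varepsilon_i\xi_i\Bigr\|^2\le16m\sigma^2 .$$

Hence $\mathbb ER_m^2\le100\sigma^2/m$. Summing over the allowed values of $m$ gives $\mathbb E\sup_mR_m^2\le200\eta^2$, and $4+\sqrt{200}<20$. ∎

### 3.3 Removing the Bias

The error of $\mathrm{Est}$ may consist mostly of bias. Using it directly in Lemma 1 would require accuracy $G/\sqrt N$ in every step. The next lemma requests this accuracy only rarely, and at times that the scheduler cannot predict.

**Lemma 4.** *Suppose that $\mathrm{Est}(x,\eta)$ has expected cost at most $W(\eta)$ given any history, where $W$ is non-increasing. Then $T^\star=O(N\,W(cG))$ in the non-convex class. In both quasi-convex classes,*

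$$T^\star=\tilde O\Bigl(\sup_{1\le k\le N}k\,W\bigl(cG\sqrt{k/N}\bigr)\Bigr).$$

*Proof.* The non-convex claim follows from Corollary 2 and Lemma 3.

Otherwise, let $\ell$ be the least integer with $2^\ell\ge C_0N$, and let $n=(\ell+1)2^\ell$. To estimate $\nabla f(y)$, compute $\hat g_l=\mathrm{Est}(y,G2^{-l/2})$ for $l=0,1,\dots,\ell$ in turn. After each level $l<\ell$, flip a fair coin and continue only on heads. If $J$ is the last level computed, return

$$u=\hat g_0+\sum_{l=1}^J2^l(\hat g_l-\hat g_{l-1}).$$

Let $\mathbb E'$ refer to the run in which all coins show heads. Each coin is flipped after the preceding estimates are complete. So conditionally on $J\ge j$, or on $J=j$, the vector $(\hat g_0,\dots,\hat g_j)$ has the same law as in that run.

Since $\Pr[J\ge l]=2^{-l}$, the expectation telescopes to $\mathbb Eu=\mathbb E'\hat g_\ell$. By Lemma 3, the bias is at most $20G2^{-\ell/2}$. By Minkowski's inequality,

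$$\mathbb E\bigl[\|u-\nabla f(y)\|^2\mid J=j\bigr]\le\Bigl(50G\sum_{l=0}^j2^{l/2}\Bigr)^2=O(2^jG^2).$$

Hence $\mathbb E\|u-\nabla f(y)\|^2=O((\ell+1)G^2)$. The conditions of Lemma 1 hold with $e_k=0$ and $\omega=CG\sqrt{\ell+1}=O(G\sqrt{n/N})$, so Corollary 2 applies.

One run has expected cost at most

$$(\ell+1)\sum_{l=0}^\ell2^{\ell-l}\,W(G2^{-l/2}).$$

For $k=\max\{1,N2^{-l}\}$ we have $2^{\ell-l}\le2C_0k$ and $2^{-l/2}\ge c\sqrt{k/N}$, which proves the claim. ∎

### 3.4 Technical Lemmas for the Lower Bounds

Take $x_0=0$, and split $x=(x^1,\dots,x^n)$ into $n$ blocks of dimension $d_0$. Let $w_1,\dots,w_n$ be independent uniform unit vectors in $\mathbb R^{d_0}$.

For a threshold $\kappa>0$, say that $x$ *finds* $w_i$ if $|\langle w_i,x^i\rangle|>\kappa\|x^i\|$. Let $\pi(x)$ be the largest such $i$, or $0$ if there is none. The standard bound on spherical caps gives

$$\Pr[x\text{ finds }w_i]\le2e^{-d_0\kappa^2/2}\qquad\text{if $x$ is independent of }w_i. \tag{8}$$

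**Definition 5 (chain).** A *chain of length $n$ and step $\Gamma$* consists of a threshold $\kappa$ and, for every $d_0$, functions $f_0,\dots,f_n$ with the following properties. We write $f=f_n=f_{n+1}$.

1. The function $f_j$ depends only on $w_1,\dots,w_j$.
2. For all $x$ and $j$, we have $\nabla f(x)=\nabla f_{\pi(x)+1}(x)$ and $\|\nabla f_j(x)-\nabla f_{j-1}(x)\|\le\Gamma$.
3. The function $f$ belongs to the class, and no $x$ with $\pi(x)<n$ is an $\epsilon$-solution.

The chain is *local* if $\kappa\ge1/100$ and each $\nabla f_j-\nabla f_{j-1}$ vanishes outside blocks $j-1$ and $j$.

**Lemma 6.** *Let $1\le n\le cN$ be an integer. Both quasi-convex classes have a chain of convex functions with length $n$ and step $CG\sqrt{n/N}$, which is local if $n=1$. The non-convex class has a local chain with length $n$ and step $CG$.*

**Lemma 7.** *In each class, and for all $(\sigma,\nu,p)$, at least $cS$ queries are needed even without delays.*

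Both proofs are in the appendix. Lemma 7 is well known for $p=2$ and $\nu=\sigma$. We prove it because Assumption 3 can be more restrictive.

Given a chain, call $\nabla f_{\pi(x)}(x)$ the *early part* of the gradient, and $h(x)=\nabla f(x)-\nabla f_{\pi(x)}(x)$ its *late part*. Then $\|h(x)\|\le\Gamma$. We regard the output of an algorithm as its last query.

**Lemma 8.** *Suppose that an algorithm makes at most $M$ queries, grouped into consecutive periods. Suppose that it learns about $w_1,\dots,w_n$ only through early and late parts, and that no late part reaches it before all queries of the same period have been issued. Then the probability that it outputs an $\epsilon$-solution within the first $n$ periods is at most $2nMe^{-d_0\kappa^2/2}$.*

*Proof.* Consider a modified run. For a query $x$ in period $j\le n$, let $\pi'$ be the largest $i<j$ such that $x$ finds $w_i$, or $0$ if there is none. Use $\nabla f_{\pi'}(x)$ as the early part and $\nabla f_{\pi'+1}(x)-\nabla f_{\pi'}(x)$ as the late part.

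In this run, the queries of the first $i$ periods are independent of $w_i$. By (8) and a union bound, except with the stated probability, no query of any period $j$ finds any of $w_j,\dots,w_n$.

On that event, $\pi'=\pi$ throughout the first $n$ periods, so the modified and true runs coincide there. Every query in these periods has $\pi<n$ and is therefore not an $\epsilon$-solution. ∎

In Sections 4 and 6 we use the oracle

$$g=\nabla f_{\pi(x)}(x)+\frac Z{\rho_\Gamma}\,h(x),\qquad Z\sim\mathrm{Bernoulli}(\rho_\Gamma),\qquad \rho_\Gamma=\min\{1,(2\Gamma/\nu)^q\}. \tag{9}$$

Its noise $(Z/\rho_\Gamma-1)h(x)$ has mean zero and vanishes if $\rho_\Gamma=1$. Otherwise its norm is at most $2\Gamma\rho_\Gamma^{-1/q}=\nu$ in $L^p$, and hence also in $L^2$. So Assumption 3 holds. We call a job *slow* if $Z=1$. Only slow jobs reveal a late part.

## 4 Asynchronous SGD with Gradient-Dependent Delays

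The algorithm starts by issuing $\tau$ jobs. In each *step*, a scheduler delivers one pending job, and the algorithm then issues a new job or stops. The algorithm is told which job was delivered. The cost is the number of steps.

The scheduler sees the entire past, including the gradients of pending jobs. It must deliver every job within $\tau_{\max}\in\{\tau,\tau+1,\dots,\infty\}$ steps of its issue. Since $\tau$ jobs wait during each step, the average delay is at most $\tau$. Delivering the jobs in order gives the fixed-delay model of Stich and Karimireddy.

**Theorem 9.** *Let $\tau_{\rm eff}=\min\{\tau_{\max},\ \tau(1+\nu/G)^q\}$. Then:*

- *for strongly quasi-convex functions,*
$$T^\star=\tilde\Theta\Bigl(\frac{\sigma^2}{\mu\epsilon}+\tau_{\rm eff}\sqrt{\frac L\mu}\Bigr);$$
- *for general quasi-convex functions,*
$$T^\star=\tilde\Theta\Bigl(\frac{\sigma^2D^2}{\epsilon^2}+\tau_{\rm eff}\sqrt{\frac{LD^2}\epsilon}\Bigr),$$
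*with no logarithmic factor if $p=\infty$ or $\tau_{\rm eff}=\tau_{\max}$;*
- *for non-convex functions,*
$$T^\star=\Theta\Bigl(\frac{L\Delta\sigma^2}{\epsilon^2}+\tau_{\rm eff}\frac{L\Delta}\epsilon\Bigr).$$

*The first two lower bounds already hold for convex functions.*

Call a delay *free* if the second term is at most of the order of the first. For $\tau_{\max}=\infty$ and $b\ge1$, the largest free average delay has the following order.

| Setting | Largest free average delay |
|---|---|
| delays independent of the noise (earlier work) | $b$ |
| bounded noise | $\sqrt b$ |
| $p$ moments, $\nu=\sigma$ | $b^{(p-2)/(2p-2)}$ |
| two moments, effective rank $r$ | $\min\{b,r\}$ |
| bounded variance only | $1$ |

Under the variance assumption alone, the theorem reads

$$T^\star=\tilde\Theta\bigl(\min\{S+N\tau_{\max},\ \tau(S+N)\}\bigr).$$

The first option is what one gets by waiting for every straggler. The second is the cost of letting each of $\tau$ workers solve the problem alone. The known improvements from maximal to average delay therefore need independence or further information on the noise.

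For a fixed delay we have $\tau_{\rm eff}=\tau$. The second claim then gives the complexity $\tau\sqrt{LD^2/\epsilon}+\sigma^2D^2/\epsilon^2$ anticipated by Stich and Karimireddy. With $L,D,\sigma$ fixed, the delay becomes negligible after order $\tau^{4/3}$ steps. For a gradient-dependent average delay $\tau$ and bounded noise, the sharp threshold is $\tau^{8/3}$ steps.

### 4.1 Proof of Theorem 9

We show that $T^\star$ is of order $S+N\tau_{\rm eff}$.

**Upper bound.** Consider a call of $\mathrm{Est}(x,\eta)$. After $m$ steps, jobs $1,\dots,m$ have been issued and at most $\tau$ of them are missing. So the call stops by the first allowed value $m\ge\tau/\rho$. It also stops within $m_0+\tau_{\max}$ steps. We may therefore take

$$W(\eta)=C\Bigl(\frac{\sigma^2}{\eta^2}+\min\bigl\{\tau_{\max},\ \tau+\tau(\nu/\eta)^q\bigr\}\Bigr).$$

Since $q\le2$, the function $k\mapsto kW(cG\sqrt{k/N})$ is non-decreasing. At $k=N$ it is $O(S+N\tau_{\rm eff})$. Lemma 4 gives the three upper bounds, with an algorithm that uses no information about the delays.

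**Removing the logarithms.** If $\tau_{\rm eff}=\tau_{\max}$, wait at each $y_k$ for all of the first $\lceil b\rceil$ jobs issued there. Their mean is unbiased, has variance at most $G^2$, and costs at most $\lceil b\rceil+\tau_{\max}$ steps. Now apply Corollary 2.

If $p=\infty$, we use error feedback. Let $m=\lceil b+\tau(1+\sigma/G)\rceil$. Batch $k$ consists of the jobs $(k-1)m+1,\dots,km$, all issued at $y_k$. When job $km+1$ is due, only $\tau-1<m$ jobs are pending. So some gradient of batch $k$ has arrived, and we call the first one the *placeholder* of that batch.

At this moment, let $U_k$ be the sum of the gradients of jobs $1,\dots,km$, with each pending gradient replaced by the placeholder of its own batch. Put $U_0=0$ and

$$u_k=\frac{U_k-U_{k-1}}m,\qquad e_k=\frac1m\Bigl(\sum_{i\le km}g_i-U_k\Bigr).$$

Then $u_k=\nabla f(y_k)+\zeta_k+e_{k-1}-e_k$, where $\zeta_k$ is the mean noise of the entire batch, delivered or not. Thus $\mathbb E_k\zeta_k=0$ and $\mathbb E_k\|\zeta_k\|^2\le G^2$.

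Each pending gradient is within $2\sigma$ of its placeholder, so $\|e_k\|\le2\sigma\tau/m\le2G$. Corollary 2 gives the cost $O(Nm)$, as required.

**Lower bound.** Take a chain of length $n=\lfloor cN\rfloor\ge8$ and step $\Gamma\le CG$, with the oracle (9). Group the jobs into periods in order of issue. A period is *complete* as soon as it contains $\tau_{\max}$ jobs or $\tau$ slow jobs.

The scheduler delivers the oldest pending job of a complete period, if there is one. Otherwise all $\tau$ pending jobs belong to the current, incomplete period. One of them is then not slow, and the scheduler delivers it. No slow job is delivered before its period is complete, so Lemma 8 applies.

We check the bound on the delays. A complete period contains at least $\tau$ jobs, so all jobs of earlier periods have been delivered by the time it completes. The $i$th job of a period waits at most $\tau_{\max}-i$ steps for the completion, and at most $i$ steps afterwards.

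Put $\tau'=\min\{\tau_{\max},\tau/\rho_\Gamma\}$. Then $\tau'\ge\tau$ and $\tau'\ge c\,\tau_{\rm eff}$. In $T$ steps at most $T+\tau$ jobs are issued. The expected number of complete periods among them is at most

$$(T+\tau)\Bigl(\frac1{\tau_{\max}}+\frac{\rho_\Gamma}\tau\Bigr)\le\frac{2T}{\tau'}+2 .$$

For $T\le n\tau'/8$ this is at most $n/2$. With probability at least $1/2$, any output within $T$ steps then lies in the first $n$ periods.

By Lemma 8, the success probability is below $2/3$ for large $d_0$. This holds on average over the $w_i$, and hence for some fixed choice of them. Thus $T^\star\ge cN\tau_{\rm eff}$. Lemma 7 gives $T^\star+\tau\ge cS$, which completes the proof. ∎

## 5 Error Feedback with an Arbitrary Bounded Buffer

The error-feedback framework applies to any mechanism that holds back part of the gradients and releases it later. We now ask for the best rate that follows from a bound on the buffer alone.

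In step $t$ the algorithm queries $x_t$. It does not see the stochastic gradient $g_t$, but only a vector $v_t$ such that

$$e_{t+1}=e_t+g_t-v_t,\qquad e_0=0,\qquad\|e_t\|\le B. \tag{10}$$

Subject to (10), the vector $v_t$ may depend arbitrarily on $g_t$ and on the past. The cost is the number of steps.

For example, error feedback with a hard threshold $\lambda$ on each coordinate satisfies (10) with $B=\lambda\sqrt d$. The average of several streams that satisfy (10) does so too. The model thus includes workers with separate buffers and heterogeneous data.

**Theorem 10.** *In the model (10):*

- *for strongly quasi-convex functions,*
$$T^\star=\tilde\Theta\Bigl(\frac{\sigma^2}{\mu\epsilon}+\sqrt{\frac L\mu}+\Bigl(\frac L\mu\Bigr)^{1/4}\frac B{\sqrt{\mu\epsilon}}\Bigr);$$
- *for general quasi-convex functions,*
$$T^\star=\Theta\Bigl(\frac{\sigma^2D^2}{\epsilon^2}+\sqrt{\frac{LD^2}\epsilon}+\frac{L^{1/4}D^{3/2}B}{\epsilon^{5/4}}\Bigr);$$
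- *for non-convex functions,*
$$T^\star=\Theta\Bigl(\frac{L\Delta\sigma^2}{\epsilon^2}+\frac{L\Delta}\epsilon+\frac{L\Delta B}{\epsilon^{3/2}}\Bigr).$$

For comparison, consider the usual update $x_{t+1}=x_t-\gamma v_t$. Its real and virtual iterates differ by at most $\gamma B$. The descent lemmas of Stich and Karimireddy then give the buffer terms

$$\frac{\sqrt L\,B}{\mu\sqrt\epsilon},\qquad\frac{\sqrt L\,D^2B}{\epsilon^{3/2}},\qquad\frac{L\Delta B}{\epsilon^{3/2}}.$$

Theorem 10 shows that no algorithm improves the third term, and that the first two exceed the optimum by a factor $\sqrt N$. Written as an error after $T$ steps, the optimal buffer term for general quasi-convex functions is $(LD^2)^{1/5}(BD/T)^{4/5}$.

### 5.1 Proof of Theorem 10

In each class, the stated expression equals $S+N(1+B/G)$.

**Upper bound.** Keep each query point for $m=\lceil b+B/G\rceil$ steps, and let $u_k$ be the mean of the vectors received. By (10),

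$$u_k=\nabla f(y_k)+\zeta_k+\frac{e_{(k-1)m}-e_{km}}m .$$

Here $\zeta_k$ is conditionally unbiased with second moment at most $G^2$, and $\|e_{km}/m\|\le G$. Both parts of Corollary 2 apply, and each run costs $O(Nm)$ steps.

**Lower bound.** Take a chain of length $n=\lfloor cN\rfloor$ and step $\Gamma\le CG$, with exact gradients. Use periods of $m=\lfloor B/\Gamma\rfloor+1$ steps. The mechanism releases early parts at once. It stores late parts and releases them in its answer to the last query of the period.

The buffer holds at most $m-1$ late parts, so its norm is at most $B$. Lemma 8 gives $T^\star\ge nm\ge cN(1+B/G)$. Lemma 7, with an empty buffer, gives $T^\star\ge cS$. ∎

## 6 Parallel SGD with Sample-Dependent Running Times

There are now $K$ identical workers and no scheduler. A job occupies a worker for $s\in\{1,2,\dots\}$ time units, after which its gradient is delivered. At integer times the algorithm may start jobs, cancel them or leave workers idle. Communication is free, and the cost is wall-clock time.

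The pair $(\xi,s)$ is drawn afresh for every job, from a law that depends only on the query point. We fix the marginal law of $s$, with finite mean $\bar s$, and allow any dependence between $s$ and $\xi$.

Define the upper quantile function

$$Q(\rho)=\min\{t\in\{1,2,\dots\}:\Pr[s>t]\le\rho\}.$$

It is non-increasing, equals $1$ for $\rho\ge1$, and satisfies $\Pr[s\ge Q(\rho)]\ge\rho$ for $\rho\le1$. For $a>0$, put

$$\Lambda(a)=\begin{cases}\displaystyle\sup_{1\le k\le N}k\,Q\Bigl(a\bigl(G\sqrt{k/N}/\nu\bigr)^q\Bigr)&\text{in the quasi-convex classes},\\[3mm] N\,Q\bigl(a(G/\nu)^q\bigr)&\text{in the non-convex class}.\end{cases}$$

**Theorem 11.** *For every law of $s$ with finite mean, every $K\ge1$ and each of the three classes,*

$$c\Bigl(\frac SK+N+\Lambda(C)\Bigr)\le T^\star\le\tilde O\Bigl(\bar s\Bigl(\frac SK+N\Bigr)+\Lambda(c)\Bigr).$$

*There is no logarithmic factor in the non-convex class. The algorithm that attains the upper bound does not know the law of $s$.*

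Apart from logarithms, the two bounds differ by the factor $\bar s$ on the classical terms and by a constant rescaling of $\nu$. The term $\Lambda$ does not decrease with $K$, so it limits the parallel speedup.

**Light tails.** If $s$ has exponential tails, then $\Lambda$ exceeds $N$ by at most a logarithmic factor. Dependence is almost free.

**Power tails.** Suppose that $\Pr[s>t]\asymp t^{-\alpha}$ with $\alpha>1$. Then $\Lambda\asymp N(1+\nu/G)^{q/\alpha}$. For $\nu=\sigma$ and $b\ge1$, the speedup saturates at $b^{1-q/(2\alpha)}$, up to logarithms.

**Bounded mean only.** Suppose that $\rho=C(G/\nu)^q\le\frac12$. Let $s=\lceil1/\rho\rceil$ with probability $2\rho$, and $s=1$ otherwise. Then $\bar s\le3$ and $\Lambda(C)\ge cN(\nu/G)^q$. So a two-point law already reproduces the slowdown of Theorem 9. For $p=2$ and $\nu=\sigma$, any number of workers needs time $\Omega(S+N)$, which a single worker achieves up to logarithms.

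### 6.1 Proof of Theorem 11

**Upper bound.** We use the algorithm of Lemma 4. At the start of each call of $\mathrm{Est}$, cancel all running jobs, and then keep all workers busy. Job $i$ starts no later than time $\frac1K\sum_{j<i}s_j$, because until then all workers run earlier jobs.

Let $M$ be the least $m\in\{m_0,2m_0,\dots\}$ such that at most $\rho m$ of $s_1,\dots,s_m$ exceed $Q(\rho/2)$. The call ends by time

$$\frac1K\sum_{j\le M}s_j+Q(\rho/2).$$

Chernoff's bound gives $\Pr[M>m]\le e^{-\rho m/6}$ for each allowed $m$. Hence

$$\mathbb EM\le m_0+\sum_mme^{-\rho m/6}\le m_0+12/\rho .$$

Since $M$ is a stopping time for $(s_j)$, Wald's identity gives $\mathbb E\sum_{j\le M}s_j=\bar s\,\mathbb EM$.

From $q\le2$ and $\nu\le\sigma$ we get $1/\rho\le3+\sigma^2/\eta^2$. Also $Q(1/4)\le4\bar s$. We may therefore take

$$W(\eta)=C\bar s\Bigl(1+\frac{\sigma^2}{K\eta^2}\Bigr)+Q\bigl(\tfrac12(\eta/\nu)^q\bigr),$$

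and Lemma 4 proves the upper bound.

**Lower bound.** Take any chain of length $n$ and step $\Gamma$, with the oracle (9). Since $\Pr[s\ge Q(\rho_\Gamma)]\ge\rho_\Gamma$, we can couple $Z$ and $s$ so that every slow job runs for at least $Q(\rho_\Gamma)$ time units.

Let the periods be consecutive time intervals of this length. A slow job cannot finish in the period in which it started. At most $K$ jobs start per time unit, so the number of queries is bounded independently of $d_0$. Lemma 8 yields

$$T^\star\ge n\,Q\bigl((2\Gamma/\nu)^q\bigr).$$

In the non-convex class, take $n=\lfloor cN\rfloor$. In the other classes, for any $k\in[1,N]$, take $n=\max\{1,\lfloor ck\rfloor\}$. Then $n\ge ck/2$ and $\Gamma\le CG\sqrt{k/N}$.

As $Q$ is non-increasing, this shows $T^\star\ge c\Lambda(C)$. Finally, $\Lambda(C)\ge N$, and Lemma 7 gives $KT^\star\ge cS$. ∎

## 7 Conclusion

When delays depend on the gradients, the amount of asynchrony that is free is set by the tails and the effective rank of the noise. Randomized waiting attains this limit up to logarithmic factors in all cases. For bounded noise and general quasi-convex functions, error feedback attains it up to constants.

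Three limitations remain. We do not know whether the factor $\log^2N$ is needed for unbounded noise. Our lower bounds use high dimension, and their oracles are not gradients of individually smooth losses, so such structure may allow better rates. Finally, our algorithms need the smoothness, distance and noise parameters, and we do not treat noise that grows with the gradient.

## A Deferred Proofs

### A.1 Proof of Lemma 6

**General quasi-convex functions.** Let $\delta=1/(4n^{3/2})$ and $\kappa=\delta/16$. Define

$$H_j(x)=\max\Bigl\{2\|x\|-3,\ \max_{1\le i\le j}\bigl(\langle w_i,x^i\rangle-i\delta\bigr)\Bigr\},\qquad \bar H_j(x)=\min_y\Bigl(H_j(y)+\frac4\delta\|y-x\|^2\Bigr).$$

Each $H_j$ is convex and 2-Lipschitz. Its Moreau envelope $\bar H_j$ is convex, 2-Lipschitz and $(8/\delta)$-smooth, with the same minimum and minimizers. The minimizing $y$ lies within distance $\delta/4$ of $x$, and $\bar H_j\ge H_j-\delta/4$.

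Suppose that $\pi(x)=j-1<n$ and $\|y-x\|\le\delta/4$.

- If $\|x\|\le4$, then $|\langle w_i,y^i\rangle|\le\delta/2$ for all $i\ge j$. So term $j$ dominates all later terms.
- If $\|x\|>4$, then $2\|y\|-3$ dominates all other terms.

In both cases $H_n(y)=H_j(y)$. Therefore $\nabla\bar H_n(x)=\nabla\bar H_j(x)$.

At the point with blocks $-w_i/\sqrt n$ we have $H_n\le-1/\sqrt n$. In particular, all minimizers have norm at most $3/2$. If $\pi(x)<n$, the same two cases give

$$\bar H_n(x)\ge-n\delta-\frac\delta2\ge-\frac3{8\sqrt n}.$$

Such a point has error greater than $1/(2\sqrt n)$.

Set $f_j(x)=2\epsilon\sqrt n\,\bar H_j(2x/D)$. Points with $\pi(x)<n$ now have error greater than $\epsilon$, and minimizers have norm at most $D$. The smoothness constant is $256\epsilon n^2/D^2$, which is at most $L$ for $n\le N/16$. The step is $16\epsilon\sqrt n/D=16G\sqrt{n/N}$. For $n=1$ there is one block and $\kappa=1/64$, so the chain is local.

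**Strongly quasi-convex functions.** Apply this construction with $(L/2,\sqrt{2\epsilon/\mu},2\epsilon)$ in place of $(L,D,\epsilon)$, and add $\frac\mu2\|x\|^2$ to every $f_j$. The result is $L$-smooth and $\mu$-strongly convex. Its minimizer has norm at most $\sqrt{2\epsilon/\mu}\le D$.

The added term raises the minimum by at most $\epsilon$, so points with $\pi(x)<n$ still have error greater than $\epsilon$. The step is $16\sqrt{2n\mu\epsilon}=16\sqrt2\,G\sqrt{n/N}$.

**Non-convex functions.** We use the following facts from Carmon et al. (2020, Lemmas 1–3); see also Arjevani et al. (2023, Lemma 2). There is a smooth function $\varphi\colon\mathbb R^2\to\mathbb R$ with bounded first and second derivatives, which vanishes when its first argument lies in $[-\frac12,\frac12]$. With $y_0=1$, the function $F(y)=\sum_{i=1}^n\varphi(y_{i-1},y_i)$ has these properties:

- $F(0)-\inf F\le12n$ and $\|\nabla F\|_\infty\le23$;
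- if $|y_n|<1$, then some index $j$ has $|y_j|<1$ and $|\partial_jF(y)|>1$.

Fix a smooth concave function $\chi$ that equals the identity on $[0,48]$ and is constant on $[49,\infty)$. The map $P(z)=\chi(\|z\|)z/\|z\|$, with $P(0)=0$, is 1-Lipschitz and satisfies $\|P(z)\|\le49$. Its second derivative is bounded independently of the dimension.

Let $\kappa=1/100$ and $y_i=\langle w_i,P(x^i)\rangle$, and put

$$H_j(x)=\sum_{i=1}^j\varphi(y_{i-1},y_i)+\tfrac14\|x\|^2 .$$

Each block appears in at most two terms of the sum, so $H_n$ is $L_0$-smooth for a universal constant $L_0$. Also $H_n(0)-\inf H_n\le12n$. The difference $\nabla H_j-\nabla H_{j-1}$ is bounded by a universal constant and supported on blocks $j-1$ and $j$.

If $\pi(x)=j-1<n$, then $|y_i|\le0.49$ for all $i\ge j$. The terms with index greater than $j$ vanish near $x$, and so $\nabla H_n(x)=\nabla H_j(x)$.

If $\pi(x)<n$, choose $j$ with $|y_j|<1$ and $|\partial_jF(y)|>1$. Block $j$ of $\nabla H_n(x)$ equals

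$$\partial_jF(y)\,\nabla P(x^j)^\top w_j+x^j/2 .$$

If $\|x^j\|\le48$, its inner product with $w_j$ is $\partial_jF(y)+y_j/2$, which exceeds $1/2$ in absolute value. Otherwise its norm exceeds $24-23=1$. In both cases $\|\nabla H_n(x)\|>1/2$.

Finally, set

$$f_j(x)=\frac{4L_0\epsilon}L\,H_j\Bigl(\frac{Lx}{2L_0\sqrt\epsilon}\Bigr).$$

Then $f$ is $L$-smooth, and $\|\nabla f(x)\|^2>\epsilon$ whenever $\pi(x)<n$. The step is $C\sqrt\epsilon=CG$, and $f(0)-f^\star\le\Delta$ for $n\le N/(48L_0)$. ∎

### A.2 Proof of Lemma 7

Take a local chain from Lemma 6, with $n=1$ in the quasi-convex classes and $n=\lfloor cN\rfloor$ in the non-convex class. In each case $n\sigma^2/\Gamma^2\ge cS$. Consider an algorithm with at most $M$ queries, including its output.

At a point with $\pi(x)=j-1<n$, the oracle adds independent $\mathcal N(0,\sigma^2/(4d_0))$ noise to every coordinate of blocks $j-1$ and $j$ (only block 1 if $j=1$). If $\pi(x)=n$, it adds no noise.

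A noise vector of norm greater than $\sigma$ is replaced by zero. The noise remains symmetric, and for large $d_0$ it satisfies Assumption 3. The probability that any replacement occurs tends to zero as $d_0\to\infty$, so we may analyze the untruncated oracle.

Fix $j$, and put $k=\lfloor\kappa^2\sigma^2/(16\Gamma^2)\rfloor$. Let $\pi'(x)$ be defined like $\pi(x)$, using only $w_1,\dots,w_{j-1}$. We compare two experiments. Both end at the output or at the $(k+1)$st query with $\pi'=j-1$, whichever comes first, and leave this last query unanswered.

- Under $\mathbb P_1$, a query is answered by $\nabla f_{\pi'+1}$ plus the Gaussian noise prescribed by $\pi'$.
- Under $\mathbb P_0$, the answers are the same, except that $\nabla f_j$ is replaced by $\nabla f_{j-1}$.

Let $E$ be the event that some query finds one of $w_j,\dots,w_n$. The true run agrees with the first experiment until $E$ occurs or the experiment ends. Under $\mathbb P_0$ the queries are independent of these vectors, so (8) gives $\mathbb P_0(E)\le2nMe^{-d_0\kappa^2/2}$.

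The experiments differ by at most $k$ shifts of a Gaussian mean. Each shift has norm at most $\Gamma$ and, by locality, lies in the noisy blocks. Therefore

$$\mathbb E_0\Bigl(\frac{d\mathbb P_1}{d\mathbb P_0}\Bigr)^2\le\exp\Bigl(\frac{4kd_0\Gamma^2}{\sigma^2}\Bigr)\le e^{d_0\kappa^2/4}.$$

By Cauchy–Schwarz, $\mathbb P_1(E)\le\sqrt{2nM}\,e^{-d_0\kappa^2/8}$, which tends to zero.

Now take a union bound over $j$. Except with probability tending to zero, an output with $\pi=n$ is preceded, for every $j$, by at least $k+1$ queries with $\pi=j-1$. Success with probability $2/3$ in every dimension thus requires at least

$$n(k+1)\ge\frac{n\kappa^2\sigma^2}{16\Gamma^2}\ge cS$$

queries. ∎
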